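# An exact threshold for Lipschitz continuity in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing across states relies on value functions being Lipschitz. Le Lan, Bellemare and Castro (2021) derive this property from Lipschitz rewards and transitions under the conditions $\gamma L_P<1$ for $Q^*$ and $\gamma L_P(1+L_\pi)<1$ for $Q^\pi$. We replace both by the weaker condition $\gamma\rho<1$, where the *expansion rate* $\rho$ depends only on the transition function, and we prove that this condition is exact. For every Lipschitz transition function, it is necessary and sufficient when rewards may depend on the time step. For a class that includes deterministic dynamics, discrete noise and Gaussian noise on $\mathbb R^m$, it is also necessary and sufficient for a Lipschitz bound over stationary rewards, and the threshold has an explicit formula. Two examples show that the criterion cannot be reached by changing the metric, and that for stationary rewards no threshold is exact in full generality.

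## 1 Introduction

A value estimate at one state is informative about its neighbours only if the value function varies slowly. The usual way to guarantee this is to ask that discounting outweigh the stretching caused by one transition.

One transition can be misleading. Consider three systems on the plane, in which action $a$ adds a vector $b_a$:

$$s'=2s+b_a,\qquad s'=\begin{pmatrix}0&2\\ 1/2&0\end{pmatrix}s+b_a,\qquad s'=2s+b_a+\text{standard Gaussian noise}.$$

Each has one-step Lipschitz constant $2$, so the usual test accepts only $\gamma<1/2$. This is the right answer for the first system. In the other two, bounded Lipschitz rewards give Lipschitz values for every $\gamma<1$.

In this paper we identify the property of a transition function that decides the matter. It is the rate at which it becomes harder for an agent to imitate another agent that started nearby.

## 2 Overview

Our goal is to turn the sufficient conditions in Theorem 1 of Le Lan et al. (2021) into a characterization.

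The first contribution is an exact criterion, valid for all Lipschitz transition functions (Theorem 1). The conditions of Hinderer (2005), Rachelson and Lagoudakis (2010), Gelada et al. (2019) and Dann et al. (2026) use one-step constants. Maran et al. (2023) and Harder and Peitz (2024) show that such bounds are tight for the worst system with given constants, which leaves open what happens in a given system.

Two works are closer to ours, and both concern a deterministic system under one fixed policy. Wang et al. (2023) give a sufficient condition through a Lyapunov exponent. Pfrommer et al. (2025) characterize a form of incremental stability by the regularity of values over a class of test rewards. Theorem 1 treats stochastic transitions and optimal control, and includes the critical discount. Its condition also covers all Lipschitz policies at once, however large $L_\pi$ is.

The second contribution concerns stationary rewards (Theorem 2). For a broad class of transition functions we show that the same threshold is exact, compute it, and bound the best Lipschitz constant from both sides. Section 6 then gives the two examples that mark the limits of these results.

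## 3 Background

We work with a separable metric state space $(S,d)$ having at least two points, a finite action set $A$, a Borel transition function $P^a_s$, a reward $R:S\times A\to[0,R_{\max}]$ and a discount $\gamma\in(0,1)$. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings. We write

$$Pf(s,a)=\int f\,dP_s^a,\qquad P^\pi f(s)=\sum_a\pi(a|s)Pf(s,a),\qquad T_rf=\max_a\,(r+\gamma Pf).$$

### 3.1 Metrics and continuity

We assume $d\le1$. Replacing a metric $d$ by $\min(d,1)$ does not change which bounded functions are Lipschitz, so nothing is lost. As in Le Lan et al., $S\times A$ carries the metric $d(s,t)+\mathbf 1[a\ne b]$. We keep their abbreviations LC, UC, LLC and ULC for continuous, uniformly continuous, locally Lipschitz and Lipschitz.

Let $\|f\|$ be the supremum norm and $\operatorname{Lip}f$ the Lipschitz constant. The Wasserstein distance is $W(\mu,\nu)=\sup_{\operatorname{Lip}f\le1}\int f\,d(\mu-\nu)$. Put $L_R=\operatorname{Lip}R$, and let $L_P$ and $L_\pi$ be the least constants with

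$$W(P^a_s,P^b_t)\le L_P\big(d(s,t)+\mathbf 1[a\neq b]\big),\qquad \tfrac12\sum_a|\pi(a|s)-\pi(a|t)|\le L_\pi d(s,t).$$

Thus $\operatorname{Lip}(Pf)\le L_P\operatorname{Lip}f$. Let $L_P^S\le L_P$ be the least constant when only $a=b$ is considered. Truncating the metric at $1$ raises $L_P^S$ to at most $\max(L_P^S,1)$, so it preserves the condition $\gamma L_P^S<1$.

### 3.2 Prior conditions

The best Lipschitz constants for stationary and for time-dependent rewards are

$$C_0(\gamma)=\sup_{L_R\le1}\operatorname{Lip}V^*,\qquad C(\gamma)=\sup_{m\ge1,\ \operatorname{Lip}r_k\le1}\operatorname{Lip}(T_{r_0}\cdots T_{r_{m-1}}0).$$

Value iteration gives $C_0(\gamma)\le C(\gamma)$. The classical argument bounds both by $1/(1-\gamma L_P)$ when $\gamma L_P<1$.

For $Q^\pi$, Le Lan et al. use the condition $\gamma L_P(1+L_\pi)<1$ of Rachelson and Lagoudakis. Dann et al. (2026, Proposition 16), who allow metric action spaces, require $\gamma(L_P^S+L_\pi L_P^A)<1$, where $L_P^A$ is the constant in the action variable. Each of these conditions implies $\gamma L_P^S<1$.

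## 4 Continuity relationships

A *strategy* $\sigma$ is a sequence of Borel policies, one per time step. Starting from $s$ and following $\sigma$, let $\nu_k^{s,\sigma}$ be the law of $s_k$ and $\mu_k^{s,\sigma}$ the law of $(s_k,a_k)$.

**Definition 1.** For $n\ge1$ and $\eta>0$, the **tracking cost** is

$$\Delta_{n,\eta}(s,t)=\sup_\sigma\inf_\tau\Big[W(\nu_n^{s,\sigma},\nu_n^{t,\tau})+\eta\sum_{k=0}^{n-1}W(\mu_k^{s,\sigma},\mu_k^{t,\tau})\Big].$$

Put $L_n(\eta)=\sup_{s\ne t}\Delta_{n,\eta}(s,t)/d(s,t)$. The **expansion rate** is

$$\rho=\inf_{n\ge1,\ \eta>0}L_n(\eta)^{1/n}.$$

In this definition an agent started at $t$ tries to reproduce the distributions generated by an agent started at $s$. No reward or discount appears. We always have $\rho\le L_P^S$ (Lemma 1), so every condition of Section 3.2 implies $\gamma\rho<1$.

**Theorem 1.** *Let $P$ be ULC. The following are equivalent.*

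*(a) $\gamma\rho<1$.*

*(b) For every uniformly bounded sequence of rewards $(r_k)_{k\ge0}$ with $\sup_k\operatorname{Lip}r_k<\infty$, the optimal action-value functions $Q_k^*$ at times $k\ge0$ satisfy $\sup_k\operatorname{Lip}Q^*_k<\infty$.*

*(c) $C(\gamma)<\infty$.*

*When they hold, there is a constant $c$, depending only on $(S,d,A,P,\gamma)$, such that for every ULC reward $R$ and every ULC policy $\pi$,*

$$\operatorname{Lip}Q^*,\ \operatorname{Lip}V^*\le cL_R,\qquad \operatorname{Lip}Q^\pi,\ \operatorname{Lip}V^\pi\le c(1+L_\pi)L_R .$$

*Proof.* The results of this section are proved in Appendix A. ∎

The ULC diagram therefore needs only one numerical condition:

$$V^*\longleftarrow Q^*\xleftarrow{\ \gamma\rho<1\ }P+R\xrightarrow{\ \gamma\rho<1,\ \pi\text{ ULC}\ }Q^\pi\xrightarrow{\ \pi\text{ ULC}\ }V^\pi .$$

Statement (b) is the arrow $P+R\to Q^*$ for the same MDP with the time step added to the state. It fails whenever $\gamma\rho\ge1$, equality included. Beyond the threshold, Hölder continuity survives.

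**Corollary 1.** *Let $P$, $R$ and $\pi$ be ULC, and let $\gamma\rho\ge1$. Then $Q^*,V^*,Q^\pi,V^\pi$ are $\alpha$-Hölder whenever $0<\alpha<\log(1/\gamma)/\log\rho$.*

For finite action sets, this replaces $L_P(1+L_\pi)$ by $\rho$ in the exponent of Maran et al. (2023).

The LC and UC arrows can also be reversed once we quantify over rewards. The "if" part below is classical.

**Proposition 1.** *Let $P$ be any transition function, and let $\mathcal C$ denote the bounded LC (resp. UC) functions. Then $Q^*\in\mathcal C$ for every reward in $\mathcal C$ if and only if $P\mathcal C\subset\mathcal C$.*

Le Lan et al. state the LLC arrow with no condition on $\gamma$, but one is needed. On a compact space LLC and ULC coincide, and the system $s'=\min(2s,1)$ on $[0,1]$ has a non-Lipschitz value for a Lipschitz reward when $\gamma>1/2$ (Wang and Blanchet 2026, Example 1). On compact spaces, Theorem 1 supplies the missing hypothesis.

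## 5 Taxonomy of transition functions

We now show that in many models stationary rewards already detect the threshold.

### 5.1 Branching transition functions

A metric is a *length metric* if each distance is the infimum of the lengths of connecting curves. Examples are convex subsets of normed spaces and connected Riemannian manifolds.

**Definition 2.** $P$ is **branching** if

$$P_s^a=\sum_{j\ge1}p_j(s,a)\,\delta_{F_j(s,a)}+N_s^a,$$

where $p_j\ge0$ and $N_s^a$ is a nonnegative measure, and there are constants $L\ge1$ and $M\ge0$ such that every $F_j(\cdot,a)$ is $L$-Lipschitz and

$$\sum_j|p_j(s,a)-p_j(t,a)|+|N_s^a-N_t^a|(S)\le M\,d(s,t).$$

The first term is a controlled iterated function system with place-dependent probabilities (Barnsley et al. 1988). The second allows for smooth noise.

For a bounded function $D\ge0$ on $S\times S$, define

$$HD(s,t)=\max_a\sum_jp_j(s,a)\,D\big(F_j(s,a),F_j(t,a)\big),\qquad \langle D\rangle=\sup_s\limsup_{t\to s}\frac{D(s,t)}{d(s,t)}.$$

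With $D_0=0$ and $D_{n+1}=d+\gamma HD_n$, put

$$\kappa=\limsup_n\,\langle H^nd\rangle^{1/n},\qquad K(\gamma)=\sup_n\,\langle D_n\rangle .$$

### 5.2 Stationary rewards and explicit thresholds

**Theorem 2.** *Let $d=\min(d_0,1)$ for a length metric $d_0$, and let $P$ be branching. Then $\max(\rho,1)=\max(\kappa,1)$, and*

$$C_0(\gamma)<\infty\iff\gamma\rho<1\iff\gamma\kappa<1 .$$

*More precisely,*

$$K(\gamma)\le C_0(\gamma)\le C(\gamma)\le\max\Big\{\Big(1+\frac{\gamma M}{1-\gamma}\Big)K(\gamma),\ \frac2{1-\gamma}\Big\}.$$

*If $M=0$ and $d=d_0$, then $C_0(\gamma)=C(\gamma)=K(\gamma)$.*

*Proof.* See Appendix B. ∎

So in this class an inequality $\operatorname{Lip}Q^*\le cL_R$ holds over all stationary rewards exactly when $\gamma\kappa<1$. By Theorem 1, such an inequality in turn makes $Q^\pi$ Lipschitz for all Lipschitz rewards and policies. This links the two branches of the diagram.

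The values of $\kappa$ below follow directly from its definition. They settle the three systems of the introduction.

| Transitions | $\kappa$ |
|---|---|
| Lipschitz in total variation, such as a Lipschitz map plus nondegenerate Gaussian noise | $0$ |
| Deterministic, $s'=F_a(s)$ | $\lim_n\max_{a_1,\dots,a_n}\operatorname{Lip}_{d_0}(F_{a_n}\circ\cdots\circ F_{a_1})^{1/n}$ |
| $s'=G_as+b_a+\xi$ on $\mathbb R^m$, with $\xi$ countably supported | joint spectral radius of the matrices $G_a$ |

## 6 Examples

Both examples have a single action.

### 6.1 Changing the metric is not enough

One might hope to obtain Theorem 1 by applying the one-step condition in a better metric, such as the bisimulation metric of Ferns et al. (2004). This fails, for a reason familiar from inefficient Markovian couplings (Burdzy and Kendall 2000).

Fix $\gamma$ and $b>3/\gamma$. Let $S=\{0,1,\dots\}\times\{-1,0,1\}$. Distinct states on level $k$ are at distance $b^{-k}$, and states on different levels are at distance $1$. From $(k,x)$ the chain moves to $(\max(k-1,0),y)$ with $y\sim m_x$, where

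$$m_{-1}=(\tfrac16,\tfrac23,\tfrac16),\qquad m_0=(\tfrac13,\tfrac13,\tfrac13),\qquad m_1=(\tfrac12,0,\tfrac12).$$

Then $L_P\le b$. Each $m_x$ has mean zero and $x\mapsto m_x$ is affine, so the law after two steps does not depend on $x$. Hence $L_2(\eta)\le1+\eta(1+b)$ and $\rho\le1$. Theorem 1 applies at every discount.

Now let $d'$ be a pseudometric that separates the states of level $0$ and satisfies $\gamma W_{d'}(P_s,P_t)\le d'(s,t)$. Let $\delta_k$ be the least $d'$-distance between distinct states on level $k$. Every coupling of two distinct $m_x$ puts mass at least $1/3$ off the diagonal, so $\delta_k\ge(\gamma/3)^k\delta_0$. Thus $d'/d$ is unbounded.

It follows that no metric bi-Lipschitz equivalent to $d$ satisfies $\gamma L_P<1$. Likewise, for the reward equal to $1+x$ on level $0$ and zero elsewhere, the bisimulation metric is not bounded by any multiple of $d$.

### 6.2 Stationary rewards have no threshold in general

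Let $S$ consist of states $(k,\pm)$ for $k\ge0$ and one absorbing state. Put $d((k,+),(k,-))=10^{-k}$, and let all other distances be $1$. Write

$$g(z)=(1+\tfrac34z)^4=1+\sum_{j=1}^4g_jz^j .$$

From $(k,\pm)$ the chain moves to $(k-j,\mp)$ with probability $2g_j10^{-j}$ for $1\le j\le\min(k,4)$, and is absorbed otherwise. These probabilities sum to at most $2(g(0.1)-1)<1$. This $P$ is ULC and branching, but $d$ is not a truncated length metric.

Let $u(z)$ be the power series with coefficients $10^k(V^*(k,+)-V^*(k,-))$, and define $r(z)$ in the same way from $R$. The Bellman equation gives

$$\big(1+2\gamma(g(z)-1)\big)\,u(z)=r(z).$$

At $\gamma=1/2$ we get $u=r/g$. The absolute values of the coefficients of $1/g$ sum to $4^4$, so those of $u$ are at most $256L_R$. Values of states at distance $1$ differ by at most $2L_R$. Hence $C_0(1/2)\le256$.

At $\gamma=2/5$, let $R$ be the indicator of $(0,+)$. Then $(1+4g)u=5$. But $1+4g$ vanishes at $z=2(i-1)/3$, which lies in the open unit disc. So the coefficients of $u$ are unbounded, and $V^*$ is not Lipschitz.

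The stationary arrow thus holds at $\gamma=1/2$ and fails at the smaller discount $2/5$.

## 7 Discussion

The expansion rate gives the exact range of discounts for which Lipschitz continuity passes from rewards to optimal values. With finitely many actions, the same range works for every Lipschitz policy, and $L_\pi$ enters only as a factor in the bound.

Necessity was proved for all Lipschitz transition functions with time-dependent rewards, and for branching ones on length spaces with stationary rewards. Section 6.2 shows that some restriction of this kind is unavoidable.

When $\gamma\rho\ge1$, Theorem 2 says that no uniform constant exists. With one action, the uniform boundedness principle turns this into a single stationary reward with a non-Lipschitz value. We do not claim this for several actions. We also leave open whether the exponent in Corollary 1 is optimal for a given $P$.

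## References

- Barnsley, M., Demko, S., Elton, J., and Geronimo, J. (1988). Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. *Ann. Inst. H. Poincaré Probab. Statist.* 24.
- Burdzy, K., and Kendall, W. (2000). Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.* 10.
- Dann, C., Mansour, Y., and Mohri, M. (2026). Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
- Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3.
- Doeblin, W., and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65.
- Ferns, N., Panangaden, P., and Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.
- Gelada, C., Kumar, S., Buckman, J., Nachum, O., and Bellemare, M. (2019). DeepMDP: Learning continuous latent space models for representation learning. *ICML*.
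- Harder, H., and Peitz, S. (2024). On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.
- Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.* 62.
- Hotz, V. J., and Miller, R. (1993). Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.* 60.
- Le Lan, C., Bellemare, M., and Castro, P. S. (2021). Metrics and continuity in reinforcement learning. *AAAI*. arXiv:2102.01514.
- Maran, D., Metelli, A. M., and Restelli, M. (2023). Tight performance guarantees of imitator policies with continuous actions. *AAAI*. arXiv:2212.03922.
- Perron, O. (1930). Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.* 32.
- Pfrommer, D., Simchowitz, M., and Jadbabaie, A. (2025). A test-function approach to incremental stability. arXiv:2507.00695.
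- Rachelson, E., and Lagoudakis, M. (2010). On the locality of action domination in sequential decision making. *ISAIM*.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Wang, S., and Blanchet, J. (2026). Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633.
- Wang, T., Herbert, S., and Gao, S. (2023). Fractal landscapes in policy optimization. *NeurIPS*. arXiv:2310.15418.

# Appendix

## A Proofs for Section 4

Theorem 1 is proved through six lemmas. Lemmas 1–4 give the equivalences, and Lemmas 5 and 6 handle policies.

Adding a constant to a reward changes no Lipschitz constant, so we allow rewards of either sign. Let $B_rf=\max_a(r+Pf)$. For $c\ge0$ we have $cB_rf=B_{cr}(cf)$, and therefore

$$T_{r_0}\cdots T_{r_{n-1}}f=B_{r_0}B_{\gamma r_1}\cdots B_{\gamma^{n-1}r_{n-1}}(\gamma^nf).\tag{1}$$

### A.1 Optimal values

**Lemma 1.** *We have*

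$$L_n(\eta)=\sup\{\operatorname{Lip}(B_{r_0}\cdots B_{r_{n-1}}f):\ \operatorname{Lip}f\le1,\ \operatorname{Lip}r_k\le\eta\}.$$

*In particular $L_1(\eta)\le\eta+L_P^S$, so $\rho\le L_P^S$.*

*Proof.* Let $X$ be the set of tuples $x=(r_0,\dots,r_{n-1},f)$ obeying these bounds, with each function vanishing at a fixed base point. Under pointwise convergence $X$ is compact and convex. It is metrizable because $S$ is separable and the functions are uniformly Lipschitz. Put

$$J_x(s,\sigma)=\sum_{k<n}\int r_k\,d\mu_k^{s,\sigma}+\int f\,d\nu_n^{s,\sigma}.$$

This is affine in $x$, and continuous in $x$ by dominated convergence. By dynamic programming, $v_x=B_{r_0}\cdots B_{r_{n-1}}f$ equals $\sup_\sigma J_x(\cdot,\sigma)$. Hence

$$\sup_x\,[v_x(s)-v_x(t)]=\sup_\sigma\sup_x\inf_\tau\,[J_x(s,\sigma)-J_x(t,\tau)].$$

The laws generated from $t$ by strategies are exactly the sequences of probability measures such that $\nu_0=\delta_t$, the state marginal of $\mu_k$ is $\nu_k$, and $\nu_{k+1}=\int P^a_y\,\mu_k(dy,da)$. Indeed, such a sequence is generated by the policies $\pi_k(a|\cdot)=d\mu_k(\cdot\times\{a\})/d\nu_k$. These constraints are linear, so the laws form a convex set. On this set $J_x(t,\cdot)$ is affine and continuous in total variation.

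Sion's (1958) theorem allows a supremum over a compact convex set to be exchanged with an infimum over a convex set when the function is affine and continuous in each variable. Exchanging $\sup_x$ and $\inf_\tau$, and using the definition of $W$, turns the right side into $\Delta_{n,\eta}(s,t)$. Divide by $d(s,t)$ and take the supremum over $s\ne t$. ∎

**Lemma 2.** *If $\gamma^nL_n(\eta)\le1$, then $C(\gamma)\le L_n(\eta)/\eta$. Hence (a) implies (c).*

*Proof.* For $1$-Lipschitz rewards, (1), homogeneity and Lemma 1 give

$$\operatorname{Lip}(T_{r_0}\cdots T_{r_{n-1}}f)\le L_n(\eta)\max\{\gamma^n\operatorname{Lip}f,\ 1/\eta\}.$$

So a block of $n$ operators preserves the bound $\operatorname{Lip}f\le L_n(\eta)/\eta$. Since $T_00=0$, any finite reward sequence can be padded with zeros to a whole number of blocks. ∎

The converse adapts to the Bellman recursion a device from linear stability theory (Perron 1930; Datko 1972), which is to multiply a solution by a linear function of time.

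**Lemma 3.** *If $C=C(\gamma)<\infty$, then for all $n\ge1$ and $0<\eta\le1$,*

$$\gamma^nL_n(\eta)\le C\eta+\gamma L_PC^2/n .$$

*Hence (c) implies (a).*

*Proof.* Take $\operatorname{Lip}f\le1$ and $\operatorname{Lip}r_k\le\eta$. Put $v_n=f$, $v_k=B_{r_k}v_{k+1}$ and $u_k=\gamma^{n-k}v_k$. Then

$$u_k=T_{\gamma^{n-k}r_k}u_{k+1},\qquad u_n=T_f0,$$

where $f$ is viewed as a reward that ignores the action. All these rewards are $1$-Lipschitz, so $\operatorname{Lip}u_k\le C$ for every $k$.

Now put $w_k=(n-k)u_k$. We have $w_n=0$ and $(n-k)u_{k+1}=u_{k+1}+w_{k+1}$. Therefore

$$w_k=T_{r'_k}w_{k+1},\qquad\text{where } r'_k=(n-k)\gamma^{n-k}r_k+\gamma Pu_{k+1}.$$

Since $\operatorname{Lip}r'_k\le n\eta+\gamma L_PC$, the definition of $C$ and homogeneity give

$$n\gamma^n\operatorname{Lip}v_0=\operatorname{Lip}w_0\le C(n\eta+\gamma L_PC).$$

Lemma 1 yields the stated bound. Its right side is below $1$ for small $\eta$ and large $n$. ∎

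**Lemma 4.** *Statements (b) and (c) are equivalent.*

*Proof.* The optimal value $V_k^*$ at time $k$ is the uniform limit of $T_{r_k}\cdots T_{r_m}0$ as $m\to\infty$, and $Q_k^*=r_k+\gamma PV_{k+1}^*$. So (c) implies (b).

Suppose $C(\gamma)=\infty$. For each $i\ge1$, choose a finite block of $1$-Lipschitz rewards whose value $v^i$ satisfies $v^i(s_i)-v^i(t_i)\ge(i+1)d(s_i,t_i)$ for some $s_i\ne t_i$. Since $S\times A$ has diameter at most $2$, we may shift these rewards into $[0,2]$.

Follow block $i$ by $n_i$ zero rewards, where $2\gamma^{n_i}/(1-\gamma)\le d(s_i,t_i)$, and concatenate over $i$. If block $i$ starts at time $k$, then $0\le V_k^*-v^i\le d(s_i,t_i)$. Hence $\operatorname{Lip}Q_k^*\ge\operatorname{Lip}V_k^*\ge i$, and (b) fails. ∎

### A.2 Policy values

Lemma 1 controls maxima over actions, whereas a policy averages over them. We connect the two by representing the policy as a greedy choice under a random reward, as in dynamic discrete choice models (Hotz and Miller 1993). The work lies in bounding the Lipschitz constant of the resulting error.

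Fix a ULC policy $\pi$ and $0<\eta\le1$, and put $\varepsilon=\eta/(1+L_\pi)$. Order the actions, and for $u\in[0,1]$ define

$$I_a(s)=\Big[\sum_{b<a}\pi(b|s),\ \sum_{b\le a}\pi(b|s)\Big],\qquad r^u(s,a)=-\varepsilon\operatorname{dist}(u,I_a(s)).$$

The endpoints of $I_a(s)$ are $L_\pi$-Lipschitz in $s$, and $-\varepsilon\le r^u\le0$. So $\operatorname{Lip}r^u\le\eta$. Also $\max_ar^u(s,a)=0$, which gives $\|B_{r^u}g\|\le\|g\|$.

**Lemma 5.** *For Lipschitz $g$, the function $e=\int_0^1B_{r^u}g\,du-P^\pi g$ satisfies $\|e\|\le2\|g\|$ and*

$$\operatorname{Lip}e\le\eta+2L_\pi\|g\|+\frac{8|A|}{\varepsilon}\,\|g\|\operatorname{Lip}(Pg).$$

*Proof.* The first bound is immediate. Put $m=\|g\|$, and for $q\in[-m,m]^A$ let

$$\Phi(s,q)=\int_0^1\max_b\,(r^u(s,b)+q_b)\,du-\sum_a\pi(a|s)q_a .$$

Then $e(s)=\Phi(s,Pg(s,\cdot))$, and $|\Phi(s,q)-\Phi(t,q)|\le(\eta+2mL_\pi)d(s,t)$.

Since $I_a(s)$ has length $\pi(a|s)$,

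$$\Phi(s,q)=\sum_a\int_{I_a(s)}\Big[\max_b\,(r^u(s,b)+q_b)-q_a\Big]du .$$

If $u\in I_a(s)$ is at distance at least $2m/\varepsilon$ from both endpoints, then $r^u(s,b)\le-2m$ for all $b\ne a$. The bracket then vanishes for every $q\in[-m,m]^A$.

The remaining $u$ have total measure at most $4|A|m/\varepsilon$, and the bracket is $2$-Lipschitz in $q$ for the maximum norm. So $\Phi(s,\cdot)$ is $(8|A|m/\varepsilon)$-Lipschitz. Combining the estimates in $s$ and in $q$ proves the claim. ∎

**Lemma 6.** *For every $\lambda>\max(\rho,1)$ there is a constant $c_\lambda$ such that, for all ULC $\pi$ and $f$ and all $k\ge0$,*

$$\operatorname{Lip}\big((P^\pi)^kf\big)\le c_\lambda\lambda^k\big(\operatorname{Lip}f+(1+L_\pi)\|f\|\big).$$

*Proof.* Choose $n$ and $\eta$ with $L_n(\eta)<\lambda^n$, and put $\Lambda=(1+L_P)^n$. Since $L_n(\eta)$ is nondecreasing in $\eta$, we may decrease $\eta$ until $\eta\le1$ and $L_n(\eta)+n\Lambda\eta\le\lambda^n$. These choices do not depend on $\pi$.

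The elementary bound $\operatorname{Lip}(P^\pi g)\le L_P\operatorname{Lip}g+2L_\pi\|g\|$ gives

$$\operatorname{Lip}\big((P^\pi)^kg\big)\le\Lambda\big(\operatorname{Lip}g+2nL_\pi\|g\|\big)\qquad(0\le k\le n).\tag{2}$$

Let $\operatorname{Lip}f\le1$, and let $U_0,\dots,U_{n-1}$ be independent and uniform on $[0,1]$. Define random functions by $v_n=f$ and $v_k=B_{r^{U_k}}v_{k+1}$. They are jointly continuous in the state and the $U_i$. By induction, $\|v_k\|\le\|f\|$ and $\operatorname{Lip}v_k\le(1+L_P)^{n-k}$, so $\operatorname{Lip}(Pv_{k+1})\le\Lambda$. Lemma 1 gives $\operatorname{Lip}v_0\le L_n(\eta)$.

Since $U_k$ is independent of $v_{k+1}$, we can apply Lemma 5 conditionally and then average. We obtain $\mathbb Ev_k=P^\pi\mathbb Ev_{k+1}+e_k$, where

$$\|e_k\|\le2\|f\|,\qquad\operatorname{Lip}e_k\le\eta+(2+8|A|\Lambda/\eta)(1+L_\pi)\|f\|.$$

Telescoping gives

$$(P^\pi)^nf=\mathbb Ev_0-\sum_{k<n}(P^\pi)^ke_k .$$

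By (2), this function has Lipschitz constant at most $L_n(\eta)+n\Lambda\eta+c_1(1+L_\pi)\|f\|$, with $c_1$ independent of $\pi$ and $f$. By homogeneity, every Lipschitz $f$ therefore satisfies an inequality of Doeblin–Fortet (1937) type:

$$\operatorname{Lip}\big((P^\pi)^nf\big)\le\lambda^n\operatorname{Lip}f+c_1(1+L_\pi)\|f\|.$$

Iterating it and using $\|P^\pi f\|\le\|f\|$, we get

$$\operatorname{Lip}\big((P^\pi)^{jn}f\big)\le\lambda^{jn}\Big(\operatorname{Lip}f+\frac{c_1(1+L_\pi)\|f\|}{\lambda^n-1}\Big).$$

Inequality (2) covers the exponents between multiples of $n$. ∎

### A.3 Completing the proofs

**Proof of Theorem 1.** Lemmas 2–4 give the equivalences. Assume the three statements hold. Then $\operatorname{Lip}V^*\le C(\gamma)L_R$.

Shift $R$ so that $\|R\|\le L_R$. The function $R^\pi=\sum_a\pi(a|\cdot)R(\cdot,a)$ then has norm at most $L_R$ and Lipschitz constant at most $(1+2L_\pi)L_R$. Choose $\lambda$ with $\max(\rho,1)<\lambda<1/\gamma$. Applying Lemma 6 to $V^\pi=\sum_k\gamma^k(P^\pi)^kR^\pi$ gives

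$$\operatorname{Lip}V^\pi\le\frac{3c_\lambda(1+L_\pi)L_R}{1-\gamma\lambda}.$$

The bounds for $Q^*$ and $Q^\pi$ follow from $Q=R+\gamma PV$. ∎

**Proof of Corollary 1.** Put $\lambda=\gamma^{-1/\alpha}$, so that $\lambda>\rho\ge1/\gamma$. By (1), $T_R^m0$ is also the $m$-step value for the discount $1/\lambda$ and the rewards $(\gamma\lambda)^kR$. Its Lipschitz constant is thus at most $C(1/\lambda)(\gamma\lambda)^mL_R$, and $C(1/\lambda)<\infty$ by Theorem 1. By Lemma 6, $\sum_{k<m}\gamma^k(P^\pi)^kR^\pi$ also has Lipschitz constant $O((\gamma\lambda)^m)$.

Using $Q=R+\gamma PV$, each of the four functions is therefore within $O(\gamma^m)$ of a function with Lipschitz constant $O((\gamma\lambda)^m)$. For two points at distance $\delta\in(0,2]$, choose $m\ge0$ with $\lambda^{-m-1}<\delta/2\le\lambda^{-m}$. Their values differ by $O(\gamma^m)=O(\delta^\alpha)$. ∎

**Proof of Proposition 1.** If $P\mathcal C\subset\mathcal C$, value iteration stays in $\mathcal C$, which is closed under uniform limits.

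For the converse, fix an action $a$. On bounded Borel functions, let $P_af=Pf(\cdot,a)$ and $G=(I-\gamma P_a)^{-1}$. Given $g\in\mathcal C$ with $0\le g\le1$, give action $a$ the reward $g+1/(1-\gamma)$ and all other actions the reward $0$.

The value of always playing $a$ is $Gg$ plus a constant. Its oscillation is at most $1/(1-\gamma)$, so it solves the optimality equation. Hence $Gg\in\mathcal C$, and $G\mathcal C\subset\mathcal C$ by linearity.

Put $E=I-(1-\gamma^2)G=\gamma(\gamma I-P_a)G$. The spectrum of $P_a$ lies in the closed unit disc, where $|\gamma-z|\le|1-\gamma z|$. So $E$ has spectral radius at most $\gamma$, and

$$I-\gamma P_a=(1-\gamma^2)\sum_{n\ge0}E^n$$

with convergence in operator norm. Each term preserves the closed subspace $\mathcal C$, so $P_a$ does too. ∎

## B Proofs for Section 5

Assume the hypotheses of Theorem 2. For bounded Borel $v$, write $\operatorname{osc}v=\sup v-\inf v$. The signed measure

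$$\sum_j\big(p_j(s,a)-p_j(t,a)\big)\delta_{F_j(t,a)}+N^a_s-N^a_t$$

has total mass zero and variation at most $Md(s,t)$. Hence

$$|Pv(s,a)-Pv(t,a)|\le\sum_jp_j(s,a)\,|v(F_j(s,a))-v(F_j(t,a))|+\tfrac12Md(s,t)\operatorname{osc}v.\tag{3}$$

In particular $P$ is ULC, so Theorem 1 applies.

**Lemma 7.** *With $c=1+\gamma M/(1-\gamma)$, we have $C(\gamma)\le\max\{cK(\gamma),\,2/(1-\gamma)\}$. If $d=d_0$, then $C(\gamma)\le cK(\gamma)$.*

*Proof.* Let $v$ be an $n$-step value for $1$-Lipschitz rewards. Then $\operatorname{osc}v\le2/(1-\gamma)$. We claim that $|v(s)-v(t)|\le cD_n(s,t)$. This is trivial for $n=0$. If it holds for $n$, then by (3) the difference of $(n+1)$-step values is at most

$$d+\gamma cHD_n+\frac{\gamma M}{1-\gamma}\,d=cD_{n+1}.$$

Thus $\limsup_{t\to s}|v(t)-v(s)|/d_0(s,t)\le cK(\gamma)$ at every $s$. Along any curve parametrized by arc length, $v$ is continuous with Dini derivatives bounded by $cK(\gamma)$. Since $d_0$ is a length metric, $|v(s)-v(t)|\le cK(\gamma)d_0(s,t)$. For pairs with $d_0(s,t)>1$, use the bound on the oscillation instead. ∎

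For the lower bound we build a stationary reward that an agent started at $s$ barely collects, while an agent started nearby is paid for its displacement.

**Lemma 8.** *$K(\gamma)\le C_0(\gamma)$.*

*Proof.* Fix $s\in S$, $n\ge1$ and $\epsilon>0$. For each state $x$, choose a finite set $J_x$ such that $\sum_{j\notin J_x}p_j(x,a)\le\epsilon$ for all $a$. Define finite sets

$$Z_0=\{s\},\qquad Z_{k+1}=\{F_j(x,a):x\in Z_k,\ j\in J_x,\ a\in A\},\qquad Z=\bigcup_{k\le n}Z_k .$$

For $h>0$, let $V_h$ be the optimal value for the stationary reward

$$R_h(y,a)=\max\{0,\ h-|\operatorname{dist}(y,Z)-h|\}.$$

This reward is $1$-Lipschitz, and $0\le V_h\le h/(1-\gamma)$.

*The value at $s$.* The function $R_h/h$ is bounded by $1$ and vanishes unless $0<\operatorname{dist}(y,Z)<2h$. So it tends to $0$ pointwise as $h\to0$. By dominated convergence and the finiteness of $A$, each iterate $T_{R_h/h}^m0$ tends to $0$ pointwise. This iterate is within $\gamma^m/(1-\gamma)$ of $V_h/h$. Therefore

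$$V_h(s)=o(h).\tag{4}$$

*The value near $s$.* Take $t\ne s$, and put $\delta=d(s,t)$ and $h=L^n\delta$. Assume $\delta$ is so small that distinct points of $Z$ are more than $2h$ apart. Put $\theta=\epsilon nh+Mh^2/(1-\gamma)$. We claim that for $0\le k\le n$,

$$V_h(y)\ge D_{n-k}(x,y)-(n-k)\theta\qquad\text{whenever }x\in Z_k\text{ and }d(x,y)\le L^k\delta.\tag{5}$$

For $k=n$ this says $V_h\ge0$. Let $k<n$ and assume (5) for $k+1$. Since $d(x,y)\le h$, the point $x$ is the nearest point of $Z$ to $y$, so $R_h(y,\cdot)=d(x,y)$.

Choose $a$ attaining the maximum in $HD_{n-k-1}(x,y)$, and write $x_j=F_j(x,a)$ and $y_j=F_j(y,a)$. In the Bellman equation at $y$, drop nonnegative terms and replace $p_j(y,a)$ by $p_j(x,a)$. This gives

$$V_h(y)\ge d(x,y)+\gamma\sum_{j\in J_x}p_j(x,a)V_h(y_j)-\frac{Mh^2}{1-\gamma}.$$

For $j\in J_x$, the induction hypothesis gives $V_h(y_j)\ge D_{n-k-1}(x_j,y_j)-(n-k-1)\theta$. The recursion for $D_i$ gives $D_i\le iL^id$, so $D_{n-k-1}(x_j,y_j)\le nh$ for every $j$. Restoring the indices outside $J_x$ therefore costs at most $\epsilon nh$. We obtain

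$$V_h(y)\ge d(x,y)+\gamma HD_{n-k-1}(x,y)-(n-k)\theta,$$

which is (5).

Now apply (5) with $k=0$, $x=s$ and $y=t$. Together with (4), it gives, as $t\to s$,

$$C_0(\gamma)\ge\frac{V_h(t)-V_h(s)}{\delta}\ge\frac{D_n(s,t)}{d(s,t)}-\epsilon n^2L^n-o(1).$$

Take the upper limit as $t\to s$, let $\epsilon\to0$, and take the supremum over $s$ and $n$. ∎

**Proof of Theorem 2.** Lemmas 7 and 8 give the chain of inequalities and the case of equality. So $K(\gamma)$, $C_0(\gamma)$ and $C(\gamma)$ are finite together. By Theorem 1, this happens exactly when $\gamma\rho<1$.

The operator $H$ is monotone, subadditive and positively homogeneous. Hence

$$\gamma^nH^nd\le D_{n+1}\le\sum_{k\le n}\gamma^kH^kd .$$

Each $\langle H^kd\rangle$ is at most $L^k$. It follows that $\gamma\kappa<1$ implies $K(\gamma)<\infty$, and that $K(\gamma)<\infty$ implies $\gamma\kappa\le1$. Thus, for every $\gamma\in(0,1)$,

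$$\gamma\kappa<1\implies\gamma\rho<1\implies\gamma\kappa\le1 .$$

Neither $\rho$ nor $\kappa$ depends on $\gamma$, so $\max(\rho,1)=\max(\kappa,1)$. In particular $\gamma\rho<1$ if and only if $\gamma\kappa<1$. ∎
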